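\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Ot}{\widetilde{O}}

\title{Beating Deferred Acceptance with Rejections Alone:\\
Subquadratic Time to Stability in Two-Sided Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many rounds of simultaneous proposals a matching market needs to become stable when the preferences of the arms can be discovered only through conflicts. With $N$ agents on each side, deferred acceptance needs $\Theta(N^2)$ rounds in the worst case, and no rule that tries better arms before worse ones is faster. If the matching is announced after every round, a simple protocol takes $O(N\log N)$ rounds. Our main result is that the quadratic bound can be beaten with no announcements at all. When each player learns only whether its own proposal was accepted, the player-optimal stable matching can be reached with high probability in $\Ot(N^{9/5})$ rounds, for every preference profile. Both bounds continue to hold when both sides must learn their preferences from noisy rewards with a known constant gap. The difficulty is that a rejection carries information only from a better-ranked player to a worse-ranked one. We overcome it with a new way of computing stable partners, in which almost all of the data moves in one direction.
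\end{abstract}

\section{Introduction}

The deferred acceptance algorithm (DA) of Gale and Shapley \cite{GS} needs very little from a market. In each round every player proposes to one arm, every arm accepts its favorite proposer, and every player finds out whether it was accepted. With $N$ players this can last about $N^2$ rounds \cite{Itoga}. Two-sided bandits \cite{DK,LRMJ} use the same mechanism, but the agents must also learn their preferences from rewards.

Pokharel and Das \cite{PD} study the cases in which the arms' preferences are private, or unknown even to the arms. Their players begin optimistic and learn where they stand by entering conflicts. They take stability as the goal, set the reward gaps to one, and measure by simulation how the time to stability grows with the size of the market. In that regime all rewards can be learned in $O(N\log N)$ rounds, so the slow part is finding the matching. This raises a question that regret bounds leave in their additive constants. \emph{How many rounds does stability require when conflicts are the only access to the arms' preferences? In particular, is DA the fastest way to use its own mechanism?}

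The polynomial guarantees we know of for general markets run a version of DA and allow it a quadratic number of rounds. This is true of explore-then-commit algorithms \cite{KL,PG,ZF} and of the super-stability algorithm of Basu \cite{Basu}. It is also true of the recent protocol of Chen, Gao and Zhang \cite{CGZ}, which uses accept/reject feedback in a changing market. Fast distributed algorithms exist for \emph{almost} stable matchings \cite{OR,CC}. For exact stability, quadratic communication lower bounds \cite{GNOR} do not settle the question, since one round contains $N$ proposals. The parallel algorithm of Feder, Megiddo and Plotkin \cite{FMP} does not settle it either. It takes $\Ot(N)$ time, but uses many more than $N$ processors, which communicate freely. As Section~\ref{sec:private} explains, players who see only their own rejections may be unable to emulate even a network of $N$ processors.

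\subsubsection*{Contributions:}
First, we consider the feedback assumed in \cite{PD}, where each round's matching is public. Proposing optimistically costs $\Omega(N^2)$ rounds in the worst case, while the best possible time lies between $\Omega(N)$ and $O(N\log N)$. These bounds are elementary and serve as a benchmark.

Second, we remove the announcement. Our protocol Relay-DA reaches the player-optimal stable matching in $\Ot(N^{9/5})$ rounds from accept/reject feedback alone. A rejected player is not told who beat it, and an accepted player is not told whether it had a rival. To our knowledge, this is the first subquadratic worst-case bound for exact stability in this mechanism. Its core is an algorithm with which $r$ processors compute a player's stable partner using $\Ot(Nr^2)$ bits of discussion and polylogarithmically many handovers of the data.

Unlike the algorithms of \cite{PD}, ours use deliberate conflicts as signals. That idea comes from earlier work on multi-player and matching bandits \cite{BP,SBS,ZWF}. The closest is that of Zhang, Wang and Fang \cite{ZWF}, who also divide the players into layers according to who can signal to whom.

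\section{Setting}\label{sec:setting}

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $2\le N\le K$. In each round every player proposes to one arm, and every arm that has proposers accepts one of them. Each member of a matched pair receives an independent Gaussian reward with unit variance and unknown mean. Agents rank their partners by these means and prefer any partner to none. Any two means of the same agent differ by at least $\Delta\in(0,1]$. A matching is \emph{stable} if no player and arm prefer each other to their partners. We write $M^*$ for the player-optimal stable matching.

Our upper bounds cover both models of arms in \cite{PD}. In the APKP model (arm preferences known but private), an arm accepts its favorite proposer. In the APU model (arm preferences unknown), an arm that has sampled a player $n$ times by round $t$ keeps an interval of radius $\sqrt{3\ln t/(2n)}$ around the empirical mean. We assume only that it accepts a proposer whose interval lies above those of all other proposers, whenever there is one. We distinguish two kinds of feedback.
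\begin{itemize}
\item \textbf{Public feedback:} each player sees its own reward and the whole matching.
\item \textbf{Accept/reject feedback:} each player sees its own reward and whether it was accepted.
\end{itemize}
Players know $N$, $K$, $\Delta$, their own index and the round number. They share a random string, an assumption that can be removed (Appendix~\ref{app:together}).

A protocol \emph{stabilizes in $T$ rounds} if, in every market, with high probability the matching equals $M^*$ in all rounds after $T$. High probability means probability at least $1-K^{-c}$, for any constant $c$ fixed in advance. The notation $\Ot$ hides powers of $\log K$. The bounds quoted above are for $K=N$ and constant $\Delta$.

\paragraph{Deferred Acceptance and Optimism.}
Call a rule \emph{top-down} if a player proposes to an arm only after being rejected by every arm it prefers. DA is top-down. So is the OCA-UCB algorithm of \cite{PD} if it is given exact reward estimates and starts from first choices, because it rules out an arm only after a loss there. The classical worst case for DA is bad for all such rules.

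\begin{proposition}\label{prop:topdown}
For $K=N\ge3$ there is an APKP market in which no top-down rule plays a stable matching in the first $(N-1)^2$ rounds, under either kind of feedback.
\end{proposition}

\section{Public Feedback and Sort-DA}\label{sec:public}

With public feedback, every conflict is a comparison that all players observe. The protocol Sort-DA begins with round-robin exploration. The players then spell out their rankings by occupying or vacating arms, and sort themselves at all arms in parallel. Finally, each of them computes $M^*$.

\begin{theorem}\label{thm:public}
With public feedback, Sort-DA stabilizes in $O(K\Delta^{-2}\log(K/\Delta))$ rounds in the APKP and APU models. In the APKP model, any protocol needs $(N-1)/2$ rounds in the worst case to reach a stable matching with probability $1/2$, even if the players know their own means.
\end{theorem}

Appendix~\ref{app:public} proves Proposition~\ref{prop:topdown} and Theorem~\ref{thm:public}.

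\section{Accept/Reject Feedback and Relay-DA}\label{sec:private}

Suppose that $a_k$ prefers $p_i$ to $p_j$. Then $p_i$ can send $p_j$ a bit: $p_j$ proposes to $a_k$, and $p_i$ does so exactly when the bit is one. We call this a \emph{link} from $p_i$ to $p_j$ at $a_k$.

The links depend on the unknown preferences and can be very poor. If all arms rank $p_1\succ p_2\succ\cdots$, then $p_1$ never hears from anyone. Now let one arm swap $p_1$ with $p_2$, $p_3$ with $p_4$, and so on, and let another swap $p_2$ with $p_3$, $p_4$ with $p_5$, and so on. Everyone can then reach everyone else. Yet at most two upward links can be used in a round in the whole market, and each moves a bit by one position. Collecting the data at one player is also too slow, because that player receives one bit per round.

\paragraph{Dividing the Market:}
Relay-DA first finds the groups within which information can circulate.

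\begin{definition}[Tier]
A number $h\in\{0,\dots,N\}$ is a \emph{boundary} if all arms have the same set of $h$ best players. The players ranked between two consecutive boundaries form a \emph{tier}.
\end{definition}

Tiers are matched from the top down, and small tiers simply run DA. In a large tier, we compute the final partners of a few random players. Every arm that one of them prefers to its partner must end up with someone better. This rules out all but a small number of the proposals that DA would make.

\paragraph{Computing One Partner:}
The computation is hosted by players that particular arms rank last. They can receive data in parallel and hand it on in one direction, but discussion among them is slow. The following model captures this.

\begin{definition}[Relay Machine]\label{def:relay}
Consider an instance with $n\le K$ players and at most $K$ arms. Each acceptable pair has a \emph{record} giving its two agents and their ranks of each other. A record is addressed by its player and its position in that player's list. A \emph{relay machine} has $r\le K$ processors. Initially the lists, whose lengths are known, are concatenated and split among the processors in pieces of at most $B=\lceil nK/r\rceil$ records. There are two operations.
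\begin{itemize}
\item In a \emph{broadcast}, one processor sends a bit to all the others.
\item In a \emph{shuffle}, the records are redistributed, with each processor sending and receiving at most $B$. Afterwards a processor remembers only its new records and the past broadcasts.
\end{itemize}
The past broadcasts determine who speaks next and the pattern of each shuffle.
\end{definition}

The machine arranges the pairs so that DA can run for long stretches inside one processor. Pairs that would force processors to consult each other are ignored, apart from a weighted random sample. A counting argument shows that each run suggests a better arrangement, in which fewer pairs of a given stable matching are of this awkward kind. After $O(\log K)$ rearrangements, a run is likely to identify exactly the set of matched players. Binary search then gives the partner.

The analysis consists of three theorems, proved in Appendix~\ref{app:private}. The protocol is summarized in Appendix~\ref{app:algorithm}.

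\begin{theorem}[Learning Ranks and Tiers]\label{thm:ranks}
Suppose that players know their own rankings and arms accept their favorite proposers. With accept/reject feedback, in $\Ot(K^{5/3})$ rounds and with high probability, every player learns its rank at every arm and the two boundaries of its tier.
\end{theorem}

\begin{theorem}[Stable Partners with Little Discussion]\label{thm:relay}
A relay machine with $r$ processors can compute, with high probability, a given player's partner in the player-optimal stable matching using $\Ot(1)$ shuffles and $\Ot(Kr^2)$ broadcasts.
\end{theorem}

In the market, a shuffle costs $\Ot(K^2/r)$ rounds and a broadcast costs $\Ot(r)$ rounds. We run about $r$ machines, which shuffle simultaneously but take turns to broadcast. The partners they find leave $\Ot(K^2/r)$ proposals for DA. The total is $\Ot(K^2/r+Kr^4)$, and we choose $r\approx K^{1/5}$.

\begin{theorem}[Subquadratic Time to Stability]\label{thm:main}
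With accept/reject feedback, Relay-DA stabilizes in
\[
O\bigl(K\Delta^{-2}\log(K/\Delta)\bigr)+\Ot\bigl(K^{9/5}\bigr)
\]
rounds in the APKP and APU models. The first term is absent if all agents know their own preferences.
\end{theorem}

\section{Conclusion and Future Work}

Deferred acceptance is not the fastest way to reach a stable matching through proposals and rejections, and this remains true when both sides are learning. With public feedback the time to stability is nearly linear. With accept/reject feedback we have placed it between $\Omega(N)$ and $\Ot(N^{9/5})$ in balanced markets, and we do not know the correct exponent. Our bounds are asymptotic, and they assume cooperative players who know a lower bound on the gaps. It would be interesting to learn whether a subquadratic protocol can also be an equilibrium for the players.

\appendix

\section{Full Proofs for Optimism and Sort-DA}\label{app:public}

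\subsection{Preliminaries}

We use two classical facts about instances with strict, possibly incomplete, preference lists.
\begin{itemize}
\item[(F1)] Whatever the order of proposals, DA returns the player-optimal stable matching. Each player proposes to exactly those arms on its list that it weakly prefers to its outcome \cite{GS,MW}.
\item[(F2)] All stable matchings cover the same agents \cite{GSo}.
\end{itemize}
To run DA in the market, each player keeps proposing to its best arm that has not rejected it. Every round contains a new rejection until the matching is final.

We also allow players to \emph{abstain}, which costs a factor of two. Play each round twice, with the abstainers proposing to $a_1$ the first time and to $a_2$ the second time. Read the outcome at $a_1$ from the second copy and all other outcomes from the first.

\begin{lemma}[Exploration]\label{lem:explore}
Let $T_1=O(K^2)$. For a suitable $m=O(\Delta^{-2}\log(K/\Delta))$, let $p_i$ propose to arm $i+t$ modulo $K$ in each round $t\le mK$. With high probability, every player's empirical ranking is then correct, and every arm accepts its favorite proposer throughout the next $T_1$ rounds.
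\end{lemma}

\begin{proof}
There are no conflicts, so every pair is sampled $m$ times. Draw the $2NK$ reward sequences in advance, and let $Z_n$ be the sum of the first $n$ noise terms in one of them. Ville's inequality for the martingales $\exp(\pm\Delta Z_n/4-n\Delta^2/32)$ gives
\[
\Pr\bigl(\exists n\ge m:\ |Z_n|\ge n\Delta/4\bigr)\le 2e^{-m\Delta^2/32}.
\]
Take $m=\lceil C\Delta^{-2}\ln(K/\Delta)\rceil$ with $C$ large. With high probability, all empirical means stay strictly within $\Delta/4$ of the truth from round $mK$ on. We also have $m\ge24\Delta^{-2}\ln(mK+T_1)$, so the arms' radii are at most $\Delta/4$ during the next $T_1$ rounds. Their intervals are therefore disjoint and correctly ordered.
\end{proof}

After exploration we may thus assume that players know their rankings and that arms choose correctly.

\subsection{Proof of Proposition~\ref{prop:topdown}}

For $u=1,\dots,N(N-1)$, let pair number $u$ join player $u$ modulo $N$ to arm $u$ modulo $N-1$, with residues starting at one. This lists each pair not involving $a_N$ once. Players prefer smaller numbers and rank $a_N$ last. Arms $a_1,\dots,a_{N-1}$ prefer larger numbers.

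Call a pair \emph{unlocked} once a top-down rule may propose it. Initially pairs $1,\dots,N$ are unlocked. Unlocking $u+N$ requires a rejection of $u$. That requires a better pair at the same arm to be unlocked, and such a pair has number at least $u+N-1$. So the largest unlocked number grows by at most one per round.

Each player's last numbered pair has $u\ge N(N-2)+1$. To reject it, pair $N(N-1)$ must already be unlocked, which takes $N(N-2)$ rounds. Hence nobody proposes to $a_N$ in the first $N(N-2)+1=(N-1)^2$ rounds. In each of these rounds some player is unmatched and blocks with $a_N$. \qed

\subsection{Proof of Theorem~\ref{thm:public}}

After exploration, all players announce their rankings simultaneously, with $p_i$ proposing to $a_i$ for a one and abstaining for a zero. This takes $O(K\log K)$ rounds.

Next, for each arm, run a sorting network of depth $O(\log N)$ on the players \cite{AKS}. A comparison sends two players to that arm. Within one layer of the $K$ networks, each comparison shares an agent with fewer than $3K$ others. A greedy coloring, which everyone can compute, schedules the layer in $3K$ rounds. After $O(K\log N)$ rounds all rankings are public, and everyone computes $M^*$.

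For the lower bound, let all players rank $a_1\succ\dots\succ a_K$, and let $a_k$ rank $p_k$ first for each $k\le N$. For $k<N$, obtain market $k$ from this base market by moving $p_N$ to the top of the ranking of $a_k$. Every stable matching of market $k$ pairs $p_i$ with $a_i$ for $i<k$, and therefore pairs $p_N$ with $a_k$. With the same randomness, the players act identically in market $k$ and in the base market up to the first proposal of $p_N$ to $a_k$. In $t$ rounds of the base market, $p_N$ proposes to at most $t$ arms. So for some $k$, market $k$ reaches a stable matching within $t$ rounds with probability at most $t/(N-1)$. \qed

\section{Full Algorithm for Relay-DA}\label{app:algorithm}

\begin{algorithm}[H]
\caption{Relay-DA, with $r=\lceil K^{1/5}\rceil$ and $b=\lceil K^{4/5}\rceil$}
\begin{algorithmic}[1]
\State Explore in round-robin order \Comment{Lemma~\ref{lem:explore}}
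\State Learn ranks and tiers \Comment{Theorem~\ref{thm:ranks}}
\State Group the tiers into blocks \Comment{Appendix~\ref{app:together}}
\For{each block, from the top down}
  \State Try every arm and discard those taken by earlier blocks
  \If{the block is a single tier of $n\ge b$ players}
    \State Choose hosts and connect them in a line \Comment{Lemma~\ref{lem:hosts}}
    \State Compute the partners of $\lceil n/b\rceil$ random players \Comment{Lemma~\ref{lem:machines}}
    \State Delete the pairs that these partners rule out \Comment{Lemma~\ref{lem:prune}}
  \EndIf
  \State Run DA within the block
\EndFor
\State Every player proposes to its partner from then on
\end{algorithmic}
\end{algorithm}

\section{Full Proof of Convergence of Relay-DA}\label{app:private}

We assume that $K$ exceeds a sufficiently large constant, since otherwise DA suffices. Players with no role in a round abstain. Every step is given a fixed number of rounds, equal to the bound we prove for it.

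\subsection{Proof of Theorem~\ref{thm:ranks}}

We first need a way to work at all arms at once without coordination. A \emph{meeting} at an arm tells each player who attends whether someone the arm prefers also attended. We schedule meetings by random delays, as in \cite{LMR}.

\begin{lemma}[Meetings]\label{lem:meetings}
Suppose each arm is to hold meetings $1,\dots,N$ in order. At each arm, each player is eligible for a set of at most $w$ meetings, which is fixed in advance and known to that player. Whether it attends may depend on earlier meetings at that arm. Then all meetings can be held correctly, with high probability, in $\Ot(Kw)$ rounds.
\end{lemma}

\begin{proof}
Draw independent shared delays $d_k$ uniformly from $\{1,\dots,Kw\}$, and put meeting $h$ of $a_k$ in slot $d_k+h$. For a given player and slot, each arm independently contributes an eligible meeting with probability at most $1/K$. With high probability, no player has more than $D=O(\log K)$ meetings in any slot.

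A slot lasts $O(D^2\log K)$ rounds. In each of them, a player proposes to the arm of a uniformly random meeting among those it attends in the slot. A rejection proves that a better player attends. Conversely, if a better player attends, the two conflict in each round with probability at least $D^{-2}$. A union bound over players and meetings finishes the proof.
\end{proof}

\begin{lemma}[Ranks]\label{lem:ranks}
With high probability, every player learns its rank at every arm in $\Ot(K^{5/3})$ rounds.
\end{lemma}

\begin{proof}
Let $w=\lceil K^{2/3}\rceil$. For $O(K(K/w)^2\log K)$ rounds, use the shared string to pair the players at random and send the pairs to distinct random arms. In each round $p_i$ visits $a_k$ with probability at least $2/(3K)$, and its opponent is uniform. If its rank there is $h$, it is rejected with probability $(h-1)/(N-1)$. By the Chernoff and Hoeffding bounds, with high probability every player estimates each of its ranks to within $w$.

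Now apply Lemma~\ref{lem:meetings}. A player is eligible for meeting $h$ at an arm if its estimate is within $w$ of $h$. It attends unless it was unbeaten in an earlier meeting at that arm. By induction on $h$, the player of rank $h$ is the only unbeaten attendee of meeting $h$. Both steps take $\Ot(K^{5/3})$ rounds.
\end{proof}

From now on, name the players $1,\dots,N$ by their ranks at $a_1$. There is then a link from $h$ to $h+1$ at $a_1$. A \emph{downward pass} sends $O(\log K)$ bits along each of these links in turn.

\begin{lemma}[Polls]\label{lem:poll}
In $O(N\log K)$ further rounds, the following can be arranged.
\begin{enumerate}
\item[(a)] Every player knows the boundaries of its tier.
\item[(b)] Each tier has a set of links that strongly connects it, with each link known to its sender.
\item[(c)] Each tier can hold a \emph{poll} in $O(N\log K)$ rounds: its members hold $O(\log K)$-bit numbers, and all of them learn the largest.
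\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho(i)$ be the largest rank of player $i$ at any arm, attained at arm $k(i)$. Let $c(h)$ be the least $i\le h$ that maximizes $\rho(i)$. Then $c$ is nondecreasing, and $\rho(c(h))\ge h$, with equality exactly when $h$ is a boundary.

Fix a tier, and let $j_0$ be its first player. If $j_l$ is not its last player, put $i_l=c(j_l)$. Since $\rho(i_l)>j_l$, player $i_l$ is not in an earlier tier. At least $j_l$ players beat $i_l$ at $k(i_l)$, so one of them has a name larger than $j_l$. Let $j_{l+1}$ be the first such player. It is in the same tier, because players in later tiers never beat $i_l$. The sequence $j_0<j_1<\cdots$ therefore ends at the last player of the tier.

One downward pass finds these players. The message from $h$ to $h+1$ contains the latest boundary, the player $c(h)$ and the current $i_l$, the last two with their values of $k(\cdot)$ and $\rho(\cdot)$. A player recognizes itself as $j_{l+1}$ from its own rank at $k(i_l)$. The links $j_{l+1}\to i_l$ and the links $h\to h+1$ within the tier prove (b), since $i_l\le j_l$.

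To send a message from the last player to the first, use slots $i=N,N-1,\dots,1$ in this order. In slot $i$, player $i$ listens at $k(i)$ and then repeats what it heard at $a_1$. Suppose $l,\dots,l'$ is a maximal run of indices with $i_l=\dots=i_{l'}=i$. Then $j_{l'+1}$ speaks in the first half of the slot. In the second half $j_l$ listens, unless $j_l=i$, in which case it already has the message. Both know their roles, since each $j_l$ knows $i_{l-1}$ and $i_l$ whenever these are defined. Because $i_l$ is nondecreasing in $l$, the message reaches $j_0$.

A poll is a downward pass that computes the maximum, followed by this upward pass and another downward pass. This proves (c). Each slot involves only one tier, so all tiers can poll together. The first pass told every player the boundary above its tier, and a poll on names gives the one below. This proves (a).
\end{proof}

Lemmas~\ref{lem:ranks} and~\ref{lem:poll} prove Theorem~\ref{thm:ranks}. \qed

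\subsection{Proof of Theorem~\ref{thm:relay}}

Let $E$ be the set of acceptable pairs, which we call \emph{edges}. We first show how to find the set of players covered by the stable matchings of $E$.

\subsubsection{Sweeps}

A \emph{sweep on $H\subseteq E$} is a version of DA that ignores the edges outside $H$ and continues until all lists are exhausted. Each player has a pointer, and the edges before the pointer are \emph{passed}. Each arm has a \emph{threshold}, which is the best passed edge of $H$ at that arm. If there is no such edge, every edge at the arm counts as above the threshold. An arm either \emph{holds} its threshold or holds nothing.

A player is \emph{active} if it has an unpassed edge. It is \emph{free} if it is active and none of its edges is held. Initially nothing is passed. A \emph{move} has three steps.
\begin{enumerate}
\item Choose an active player, which must be free if any player is free.
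\item If one of its edges is held, release that edge. The arm keeps its threshold.
\item Pass the player's next edge $e$. If $e\in H$ and $e$ is above the threshold of its arm, then $e$ becomes the threshold, and the arm holds $e$ in place of any previous edge.
\end{enumerate}
Step 2 is the breakmarriage operation of McVitie and Wilson \cite{MW}.

The \emph{opening} of the sweep lasts until the first time that no player is free. It is a run of DA on $H$, and throughout it every threshold is held. From the end of the opening on, at most one player is free, because a move leaves at most one of the mover and the displaced player free.

In a given state, an edge is \emph{skipped} if it is passed but lies above its arm's threshold. It is \emph{preempted} if it is unpassed but lies below the threshold. Edges of $H$ are never skipped. The next lemma is a robust form of the counting argument behind (F2).

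\begin{lemma}[Balance]\label{lem:balance}
Let $M$ be a stable matching of $E$, and consider a sweep on any $H\subseteq E$.
\begin{enumerate}
\item[(a)] In every state, the number of preempted edges of $M$ is at most one more than the number of skipped edges of $M$.
\item[(b)] If no edge of $M$ is skipped at the end of the opening, then the matching $X$ held at that time covers the same players as $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be the set of unpassed edges of $M$, and let $V$ be the set of edges of $M$ above their arms' thresholds. The preempted edges of $M$ form $U\setminus V$ and the skipped ones form $V\setminus U$. So (a) says that $|U|\le|V|+1$.

During the opening, take $e\in M\setminus V$. Its arm holds an edge $f$ that it weakly prefers to $e$. Either $f=e$ or, by stability, the player of $f$ has an edge in $M$ that it prefers to $f$. In both cases that player's edge in $M$ is passed. Different arms hold different players, so $|M\setminus V|\le|M\setminus U|$. This gives $|U|\le|V|$.

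After the opening, the players of the edges in $U$ are active, and at most one of them is free. Each of the others has a held edge $f$, which it prefers to its edge in $M$. By stability, the arm of $f$ has an edge in $M$ that it prefers to $f$. Since $f$ is the threshold, that edge is in $V$. Different players are held by different arms, so $|U|-1\le|V|$.

For (b), an edge that blocks $X$ is passed and lies above its arm's threshold, so it is skipped. Hence no edge of $M$ blocks $X$. Both matchings are then stable in the instance with edge set $X\cup M$, and (F2) applies.
\end{proof}

\subsubsection{Sweeping on the Relay Machine}

A \emph{labeling} is a pair of maps $x,y:E\to\{1,\dots,r\}$ with three properties:
\begin{itemize}
\item $x$ is nondecreasing from each player's best edge to its worst;
\item $y$ is nondecreasing from each arm's worst edge to its best;
\item each class $E_j=\{e:x(e)=j\}$ has at most $B$ edges.
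\end{itemize}
It is \emph{installed} if processor $j$ stores $E_j$, and all processors can compute $x$ from an edge's address and $y$ from its record. The \emph{aligned} edges form the set $F=\{e:x(e)=y(e)\}$.

For $1\le j<r$, \emph{cut $j$} of a sweep is its state after $\min(jB,|E|)$ moves. The cuts and the end of the opening are the \emph{checkpoints}. Every sweep induces a labeling
\begin{equation}\label{eq:labels}
\begin{aligned}
x'(e)&=1+\#\{\text{cuts at which $e$ is unpassed}\},\\
y'(e)&=1+\#\{\text{cuts at which $e$ is above its arm's threshold}\}.
\end{aligned}
\end{equation}
If $x'(e)\ne y'(e)$, then $e$ is skipped or preempted at some cut. Once the pointers and thresholds at the cuts have been broadcast, one shuffle installs this labeling.

\begin{lemma}[Cost of a Sweep]\label{lem:sweep}
Suppose that a labeling is installed, that $S\subseteq E$, and that processor $j$ knows $S\cap E_j$. With $\Ot(Kr+|S|)$ broadcasts and no shuffle, the machine can perform a sweep on $H=F\cup S$ and announce all pointers and thresholds at the checkpoints.
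\end{lemma}

\begin{proof}
Call an edge \emph{special} if it is in $S$, or if it is the first or last edge of its player within its class. There are at most $|S|+2Kr$ special edges. The \emph{status} of an edge says whether it is passed, whether it is a threshold, and whether it is held. The \emph{level} of an arm is the $y$-label of its threshold, or zero if it has none. A move is \emph{loud} if it changes a level or the status of a special edge. Otherwise it is \emph{quiet}. Levels only increase, and each edge changes status in at most three moves. So there are $O(Kr+|S|)$ loud moves.

We maintain two invariants. First, each processor knows the status of its own edges. Second, everyone knows all levels, and the record and status of every passed special edge. A threshold that is not special is aligned, so it is stored by the processor whose number is the arm's level. Thus everyone knows who stores each threshold.

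An active player \emph{belongs} to the processor that stores its next edge. Its previous edge, if any, is in the same class or is special. So each processor knows which players belong to it and which of them are free.

\emph{Quiet moves need no communication.} Consider a move of a player that belongs to processor $j$, with next edge $e$. If $e$ is special, the move is loud. Otherwise the previous edge is in $E_j$, so $j$ knows the effect of step 2. If $e\notin H$, step 3 only passes $e$. If $e\in H$, then $y(e)=j$, and there are three cases.
\begin{itemize}
\item The arm's level exceeds $j$. Then $e$ is below the threshold.
\item The level is less than $j$. Then $e$ raises it, and the move is loud.
\item The level equals $j$. Then the threshold is special or lies in $E_j$, so $j$ can compare it with $e$.
\end{itemize}
Hence $j$ can tell whether the move is quiet, and if so can make it alone. A quiet move changes only non-special edges of $E_j$, so the players it affects belong to $j$ both before and after it.

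\emph{Loud moves need $O(\log K)$ bits.} Processor $j$ announces $e$, whether $e\in S$, and the released edge, if any. The processor storing the threshold of $e$'s arm announces that threshold and its status. Everyone can then work out the effect of the move, which restores the invariants.

\emph{Scheduling.} For each processor, keep two public flags saying whether it has a free player and whether it has an active player. A turn goes to the first processor with a free player or, if there is none, to the first with an active player. That processor moves its own players, free ones first. Its turn ends after a loud move, at a cut, or when it runs out of players. During the opening this means free players, and afterwards it means active players. These moves obey step 1: after the opening there is at most one free player, and quiet moves create none at other processors.

At the end of a turn the processor announces the move count and its flags. A loud move affects at most two players, and the processors to which they now belong also announce their flags. A processor that has run out of players regains one only through a loud move or at the end of the opening. So there are $O(Kr+|S|)$ turns, each costing $O(\log K)$ bits. Finally, announcing a checkpoint costs $O(K\log K)$ bits, and there are $r$ checkpoints.
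\end{proof}

\subsubsection{Improving the Labeling}

We choose $S$ by iterative reweighting, following Clarkson \cite{Clarkson}. Assadi \cite{Assadi} combines reweighting with a similar union bound to approximate maximum matchings.

\begin{lemma}[One Stage]\label{lem:stage}
Given an installed labeling, $\Ot(Kr^2)$ broadcasts suffice to perform a collection of sweeps, none of which skips an aligned edge. With probability at least $1-e^{-K}$, the collection has the following property. For every edge $e$ and a sweep chosen uniformly from the collection,
\[
\mathbb{E}\bigl[\#\{\text{cuts at which $e$ is skipped}\}\bigr]\le0.06,
\qquad
\Pr(\text{$e$ is skipped at the end of the opening})\le\frac{0.06}{r}.
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=1/(100r)$, $L=\lceil2\varepsilon^{-1}\ln K\rceil$ and $\sigma=4\varepsilon^{-1}K\ln(K+1)$. Every edge starts with weight $\omega(e)=1$, kept by its processor. Repeat the following $L$ times.

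Each processor announces the total weight of its edges, rounded down to a power of two, by sending the exponent. The sum $\widehat W$ of these numbers lies between $W/2$ and $W$, where $W$ is the true total. Put each edge in $S$ independently with probability $\min\{1,\sigma\omega(e)/\widehat W\}$. Announce the counts, and abort if $|S|>4\sigma$. Otherwise sweep on $F\cup S$, and multiply each weight by $1+\ell(e)$, where
\[
\ell(e)=\frac{\#\{\text{cuts at which $e$ is skipped}\}+r\cdot\mathbf{1}\{\text{$e$ is skipped at the end of the opening}\}}{2r}\in[0,1].
\]
By Lemma~\ref{lem:sweep}, the total cost is $\Ot(L(Kr+\sigma))=\Ot(Kr^2)$.

Since $\mathbb{E}|S|\le2\sigma$, a repetition aborts with probability at most $e^{-2\sigma/3}$. The set of skipped edges is determined by the pointers and thresholds, so it is one of at most $(K+1)^{2K}$ sets. A fixed set of weight more than $\varepsilon W$ is disjoint from $S$ with probability at most $e^{-\varepsilon\sigma}=(K+1)^{-4K}$. A set that is actually skipped is disjoint from $S$. Hence, with probability at least $1-e^{-K}$, no repetition aborts and the skipped edges have weight at most $\varepsilon W$ at every checkpoint of every repetition.

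On this event, each repetition multiplies $W$ by at most $1+\varepsilon$. Let $\ell_1(e),\dots,\ell_L(e)$ be the successive values of $\ell(e)$. Since $1+z\ge2^z$ on $[0,1]$,
\[
2^{\sum_h\ell_h(e)}\le K^2e^{\varepsilon L}\le e^{2\varepsilon L}.
\]
The average of $\ell_h(e)$ is therefore less than $3\varepsilon$. The two quantities in the statement are at most $2r\cdot3\varepsilon$ and $2\cdot3\varepsilon$, as required.
\end{proof}

\begin{lemma}[The Matched Players]\label{lem:decide}
With $O(\log K)$ shuffles and $\Ot(Kr^2)$ broadcasts, the machine finds the set of players covered by the stable matchings of $E$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
Let $x$ describe the initial split of Definition~\ref{def:relay}, and let $y\equiv r$. This is a labeling. Repeat the following $J=\lceil\log_2K\rceil$ times: run a stage, pick one of its sweeps uniformly, and install the labeling \eqref{eq:labels} of that sweep. Then run one more stage, pick a sweep uniformly, and report the players held at the end of its opening.

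We analyze the process in which each stage, given the past, is conditioned on the property in Lemma~\ref{lem:stage}. It can be coupled to agree with the real process except with probability $(J+1)e^{-K}$.

Fix a stable matching $M$ of $E$. Let $q_j$ be the number of its edges that are not aligned after $j$ stages. Only these edges of $M$ can be skipped in the next stage. By \eqref{eq:labels} and Lemma~\ref{lem:balance}(a),
\[
q_{j+1}\le\sum_{\text{cuts}}\bigl(2\cdot\#\{\text{skipped edges of }M\}+1\bigr).
\]
Lemma~\ref{lem:stage} now gives $\mathbb{E}q_{j+1}\le0.12\,\mathbb{E}q_j+r-1$. As $q_0\le K$, we obtain
\[
\mathbb{E}q_J\le1+\frac{r-1}{0.88}\le2r.
\]
In the last stage, some edge of $M$ is therefore skipped at the end of the opening with probability at most $2r\cdot0.06/r=0.12$. If none is, the report is correct by Lemma~\ref{lem:balance}(b).
\end{proof}

To prove the theorem, broadcast the given player's records once, so that they can be deleted and restored at will. Truncate its list after position $h$. DA on the truncated instance agrees with DA on the original until that player is rejected by its $h$-th choice. So the player is matched in the truncated instance exactly when its player-optimal partner is among its first $h$ choices.

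Run Lemma~\ref{lem:decide} independently $O(\log K)$ times on the truncated instance, shuffling to its initial split before each run, and take the majority. This answers the question with high probability. Binary search over $h$ proves Theorem~\ref{thm:relay}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $r=\lceil K^{1/5}\rceil$ and $b=\lceil K^{4/5}\rceil$, and call a tier \emph{large} if it has at least $b$ players. By (F1) we may run DA one tier at a time, and a later tier never displaces an earlier one. So on any set of consecutive tiers, $M^*$ is the player-optimal stable matching between their players and the arms not taken by earlier tiers.

For the next three lemmas, fix a large tier of $n$ players. Assume that they know which arms are taken and that all other players abstain. Taken arms are removed from the preference lists, but remain available for signaling. The shared string selects $g=\lceil n/b\rceil$ \emph{sampled} members of the tier, independently and uniformly. Note that $g\le r$ and $g\le2n/b$.

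\begin{lemma}[A Line of Hosts]\label{lem:hosts}
For any $R\le n$, in $\Ot(RK)$ rounds the tier can agree on distinct \emph{hosts} $o_1,\dots,o_R$ such that:
\begin{enumerate}
\item[(a)] every member outside $O_h=\{o_1,\dots,o_h\}$ has a link to $o_h$ at arm $a_h$;
\item[(b)] for each $h<R$, there is a path of at most three links from $o_h$ to $o_{h+1}$ that the whole tier knows.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $o_h$ be the member outside $O_{h-1}$ that $a_h$ ranks lowest. One poll finds it, and (a) follows.

For $h<R$, the set $O_h$ is a nonempty proper subset of the tier. So one of the links of Lemma~\ref{lem:poll}(b) goes from some $u\in O_h$ to some $v\notin O_h$. Its sender knows it, so one poll selects and publishes such a link. By (a), either $u=o_h$ or there is a link from $o_h$ to $u$. Likewise, either $v=o_{h+1}$ or there is a link from $v$ to $o_{h+1}$.
\end{proof}

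\begin{lemma}[Partners of the Sample]\label{lem:machines}
With high probability, all sampled players learn their partners in $M^*$ within $\Ot(nb)$ rounds.
\end{lemma}

\begin{proof}
We run one machine of Theorem~\ref{thm:relay} for each sampled player. Let $\Lambda=\Ot(1)$ be one more than its number of shuffles. Choose $R=gr\Lambda$ hosts; this is at most $n$ because $K$ is large. Each machine gets $r\Lambda$ consecutive hosts, divided into $\Lambda$ \emph{teams} of $r$ consecutive hosts. Its processors are first played by the team with the highest indices. Each shuffle hands the records to the next lower team, so no team is used twice. We pad the number of broadcasts between shuffles to a common bound, which keeps the machines in step.

\emph{Bulk transfers.} Suppose that records must be sent over links of Lemma~\ref{lem:hosts}(a), from a set of senders to a disjoint set of hosts. Suppose also that the pattern is known to all of them, and that each handles at most $B$ records. By K\H{o}nig's edge-coloring theorem, the transfers split into $B$ matchings. Each host listens at its own arm, so one matching takes $O(\log K)$ rounds. The total is $\Ot(B)$ rounds.

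A shuffle is such a transfer. Different machines use different hosts and arms, so they can shuffle simultaneously. Loading the records of non-hosts into the first teams is also such a transfer, since each player sends at most $gK\le B$ records.

\emph{The hosts' own records.} There are at most $RK$ of these. Each is passed along the line to all hosts, in one direction by Lemma~\ref{lem:hosts}(a) and in the other by Lemma~\ref{lem:hosts}(b). This takes $\Ot(R^2K)$ rounds.

\emph{Broadcasts.} The speaker starts with its bit, and the machine's other hosts start with zero. They pass the running OR from their lowest host to their highest, and then pass the result back. This takes $O(r\Lambda)$ rounds and informs all teams, including future ones. The schedule is fixed, so the intermediate players of Lemma~\ref{lem:hosts}(b) know when to act. Machines take turns, so only one link is in use at a time. All broadcasts together take $\Ot(g\cdot Kr^2\cdot r)$ rounds.

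Finally, $g$ polls publish the answers. Since $g\le r$, we have $R^2K=\Ot(gKr^3)$. The total is
\[
\Ot\Bigl(\frac{nK}{r}+gKr^3\Bigr)=\Ot\Bigl(nK^{4/5}+\frac{n}{K^{4/5}}\cdot K^{8/5}\Bigr)=\Ot(nb).\qedhere
\]
\end{proof}

\begin{lemma}[Finishing a Large Tier]\label{lem:prune}
Once the sampled players know their partners, with high probability the whole tier finds its partners in $M^*$ within $\Ot(nb)$ rounds.
\end{lemma}

\begin{proof}
Work in the instance formed by the tier and the untaken arms, and let $M$ be its player-optimal stable matching. A player is an \emph{applicant} of an arm if it weakly prefers that arm to its partner in $M$. By stability, only the $n$ matched arms have applicants, and each is matched to its best applicant. Delete a pair $(p_i,a_k)$ if $a_k$ prefers some sampled applicant to $p_i$.

The players find their deleted pairs through Lemma~\ref{lem:meetings} with $w=2$. At each arm, hold meeting $h$ whenever ranks $h$ and $h+1$ both lie in the tier. The player of rank $h+1$ attends. The player of rank $h$ attends if it is a sampled applicant of the arm or was beaten in meeting $h-1$. By induction, a player is beaten at an arm exactly when its pair is to be deleted. This takes $\Ot(K)$ rounds.

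The matching $M$ survives the deletions and remains stable. Let $M'$ be the player-optimal stable matching of the reduced instance. An arm with a deleted pair is matched in $M$, and hence in $M'$ by (F2). It prefers each of its surviving pairs to each deleted one. So no deleted pair blocks $M'$, and $M'$ is stable in the original instance. The players therefore weakly prefer each of $M$ and $M'$ to the other, which gives $M'=M$.

By (F1), DA on the reduced instance finds $M$, and its proposals are the surviving pairs of applicants. If an arm has at least $h$ applicants, its best $h$ are all unsampled with probability $(1-h/n)^g\le e^{-h/b}$. With high probability, every arm thus keeps $O(b\log K)$ applicants, and DA ends within $O(nb\log K)$ rounds.
\end{proof}

\subsubsection{Putting it together}\label{app:together}

Begin with Lemma~\ref{lem:explore} and Theorem~\ref{thm:ranks}. Then group the tiers into \emph{blocks}, from the top down. A large tier is a block by itself. Consecutive small tiers are merged until the block has at least $b$ players, a large tier comes next, or no tiers remain. A merged block has fewer than $2b$ players, and there are at most $2N/b+1$ blocks.

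Blocks work one after another. A player whose block has not started abstains. A player whose block has finished proposes to its partner in odd rounds and abstains in even rounds, so it needs no information about later blocks.

The working block first uses $K$ odd rounds to try all arms in round-robin order. Its members are rejected exactly at the taken arms. It then works in even rounds only. A merged block runs DA on the untaken arms, which takes at most $4b^2$ rounds because each member is rejected fewer than $2b$ times. A large tier of $n$ players applies Lemmas~\ref{lem:hosts}--\ref{lem:prune}, which take $\Ot(nb)$ rounds.

A player's block and starting time depend only on the sizes of its own tier and earlier ones. So one downward pass, made before the first block starts, tells everyone when to begin. The number of rounds after exploration is at most
\[
\Ot(K^{5/3})+O\bigl((N/b+1)(K+b^2)\bigr)+\Ot(Nb)=\Ot(K^{9/5}).
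\]
This is $O(K^2)$, as Lemma~\ref{lem:explore} requires. Once this fixed number of rounds has passed, every player proposes to its partner forever. There are no further conflicts, so the arms' estimates no longer matter. We have used polynomially many high-probability events, and a union bound proves Theorem~\ref{thm:main}. \qed

\paragraph{Removing the Shared String.}
After exploration, the protocol depends on the market only through its rankings, for which there are $2^{\mathrm{poly}(K)}$ possibilities. By Newman's sampling argument \cite{Newman}, there is a fixed table of $\mathrm{poly}(K)$ strings such that a uniform entry succeeds with high probability on every profile. Let everyone propose to $a_1$ once. The accepted player picks an entry and sends its index to each other player in turn at $a_1$. This adds $O(N\log K)$ rounds.

\end{document}
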